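# A short convergence proof for the 2-ray algorithm on the unit simplex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2-ray algorithm of Doup and Talman approximates a zero of a continuous excess demand function that satisfies Walras' law and is positive for every good with price zero. We give a short proof that, from any interior starting point and under their nondegeneracy assumption, it ends in finitely many steps with an approximate solution. The proof works for every triangulation that subdivides the regions of the algorithm. On sufficiently fine grids the algorithm is unchanged and we obtain an error bound. To cover all grids we change the labels on one facet of the simplex. An example shows that the original boundary rule can fail on a coarse grid.

## 1. Introduction

In this paper we prove convergence of the algorithm of Doup and Talman [4] for the problem

$$z(x)=0,\qquad x\in S^n=\{x\in\mathbb R^{n+1}_+ : \textstyle\sum_h x_h=1\}. \tag{1.1}$$

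Throughout, $z:S^n\to\mathbb R^{n+1}$ is continuous, $x^Tz(x)=0$ (Walras' law), and $z_h(x)>0$ whenever $x_h=0$. The main result of [4], which is not a numbered theorem there, says that under nondegeneracy the algorithm traces a piecewise linear path from an arbitrary interior point to an approximate solution. Along this path the equations are solved one after another, possibly with backtracking.

Algorithms on $S^n$ with $n+1$ rays are due to van der Laan and Talman [11] and Doup and Talman [5], and one with $2^{n+1}-2$ rays to Doup, van der Laan and Talman [6]. The closest relative of [4] is the 2-ray algorithm on $\mathbb R^n$ of Saigal [14] and Yamamoto [15]. General path-following theories for such methods were developed by Kojima and Yamamoto [10] and Freund [8]. Herings [9] derives the convergence of related price adjustment processes from Browder's fixed point theorem, and Daskalakis et al. [3] analyse a similar equation-by-equation process on the cube. We use the classical principle of Lemke and Howson [12] and Cohen [2] that a finite path which cannot branch must end.

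The only proof on $S^n$ known to us is that of [4]. It parametrizes the regions by signed permutations and determines adjacent simplices through a table and four lemmas. We instead describe both regions of dimension $t$ by one inequality, $w_tf_t\ge0$. The path changes dimension exactly where this product vanishes, and the same inequality keeps it off the boundary. No parametrization of simplices, auxiliary complex or fixed point theorem is needed. The explicit formulas of [4] for adjacent simplices remain useful for programming, but play no part in the proof.

One correction is necessary. On coarse grids the boundary rule of [4] can fail (Example 4.1), so we replace it. On fine grids neither rule is ever invoked.

Section 2 treats the process, and Section 3 proves the main result, Theorem 3.3. Section 4 contains the example and discusses degeneracy and limits.

## 2. The 2-ray process

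Fix a starting point $v$ in the interior of $S^n$ and put

$$r_h(x)=x_h/v_h\quad(1\le h\le n+1),\qquad w_h=r_h-r_{n+1}\quad(1\le h\le n).$$

The functions $w_1,\dots,w_n$ are affine coordinates on $S^n$ with origin $v$. Hence

$$L_t=\{x\in S^n: w_{t+1}(x)=\dots=w_n(x)=0\}$$

is a $t$-dimensional polytope, with $L_0=\{v\}$ and $L_n=S^n$. The regions of [4] are its two halves, $A(\pm t)=\{x\in L_t:\pm w_t(x)\ge0\}$.

Let $f:S^n\to\mathbb R^n$ be continuous. It will be either $(z_1,\dots,z_n)$ or a piecewise linear approximation. Define

$$Z_t=\{x\in L_t: f_1=\dots=f_t=0\},\qquad 0\le t\le n,$$

$$B_t=\{x\in L_t: f_1=\dots=f_{t-1}=0,\ w_tf_t\ge0\},\qquad 1\le t\le n.$$

Thus $Z_t$ is the solution set of the $t$-th subproblem, $Z_0=\{v\}$, and $Z_n$ is the zero set of $f$. The product $w_tf_t$ vanishes on $B_t$ exactly at the points of $Z_{t-1}\cup Z_t$.

Let $B=B_1\cup\dots\cup B_n$, and let $P$ be the connected component of $v$ in $B$. On $B_t$ we have $f_h=0$ for $h<t$ and $w_h=0$ for $h>t$. Therefore

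$$w_hf_h\ge0\quad\text{on } B,\qquad h=1,\dots,n. \tag{2.1}$$

This gives a boundary test, of a componentwise kind familiar from complementarity theory [13]. For $0\le b<1$ let $K_b=\{x\in S^n:\min_h r_h(x)\ge b\}$. It has $v$ in its interior, and $K_0=S^n$.

**Lemma 2.1.** *Suppose that at every point of $K_b$*

*(a) $r_h=b$ with $h\le n$ implies $f_h>0$;*

*(b) $r_{n+1}=b$ implies $f_h<0$ for some $h\le n$.*

*Then $B$ misses the boundary of $K_b$. In particular, $P$ lies in the interior of $K_b$.*

*Proof.* Consider a boundary point of $K_b$. If $r_{n+1}>b$, then $r_h=b$ for some $h\le n$, and $w_h<0<f_h$. If $r_{n+1}=b$, choose $h$ with $f_h<0$. Then $r_h>b$ by (a), so $f_h<0<w_h$. In both cases (2.1) fails. ∎

By compactness we can fix $c\in(0,1)$ and $\kappa>0$ such that, for all $h\le n+1$,

$$r_h(x)\le c\ \text{ implies }\ z_h(x)\ge\kappa .$$

**Lemma 2.2.** *Let $0<b\le c$. If $|f_h-z_h|<\kappa bv_{n+1}$ on $K_b$ for all $h\le n$, then (a) and (b) hold.*

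*Proof.* Condition (a) holds because $bv_{n+1}<1$. If $r_{n+1}=b$, Walras' law gives $\sum_{h\le n}x_hz_h\le-\kappa bv_{n+1}$. So some $h\le n$ has $z_h\le-\kappa bv_{n+1}$, and then $f_h<0$. ∎

**Definition 2.3.** A component $Q$ of $B$ is *regular* if, for $t=1,\dots,n$,

- no point of $Q$ lies in both $Z_{t-1}$ and $Z_t$;
- $Q\cap B_t$ is a finite disjoint union of arcs and loops, whose end points are exactly the points of $Q\cap(Z_{t-1}\cup Z_t)$.

**Lemma 2.4.** *A regular component is a loop or an arc, and its end points are its points in $Z_0\cup Z_n$. In particular, if $P$ is regular, it is an arc from $v$ to a zero of $f$.*

*Proof.* A point of $B_s\cap B_t$ with $s<t$ lies in $Z_s\cap\dots\cap Z_{t-1}$. On a regular component this forces $t=s+1$. So pieces of different levels meet only in $Z_1,\dots,Z_{n-1}$. At a point of $Z_t$ with $0<t<n$ exactly two arcs end, one of $B_t$ and one of $B_{t+1}$. At a point of $Z_0$ or $Z_n$ exactly one arc ends. ∎

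The next theorem gives precise hypotheses for the description of the smooth process in [4]. It is not used in Section 3.

**Theorem 2.5.** *Let $f=(z_1,\dots,z_n)$, with $z$ continuously differentiable in the interior of $S^n$. Let $Q$ be a component of $B$ that meets this interior. Suppose that on $Q$, for each $t\ge1$,*

- *$Z_{t-1}$ and $Z_t$ are disjoint;*
- *the restrictions of $z_1,\dots,z_{t-1}$ to $L_t$ have independent differentials at points of $B_t$;*
- *the restrictions of $z_1,\dots,z_t$ to $L_t$ have independent differentials at points of $Z_t$.*

*If $Q=P$, then $Q$ is a piecewise smooth arc from $v$ to a solution of (1.1). Otherwise it is a loop or an arc joining two solutions.*

*Proof.* Lemmas 2.1 and 2.2 apply for every $b\in(0,c]$, so $Q$ lies in the interior of $K_c$. Near a point of $Q\cap B_t$, the equations $z_1=\dots=z_{t-1}=0$ define a smooth curve in $L_t$, and $B_t$ is the part of this curve where $w_tz_t\ge0$.

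At a point of $Z_t$, the factor $z_t$ has a simple zero on the curve and $w_t\neq0$. At a point of $Z_{t-1}$, the curve is transverse to $L_{t-1}$, so $w_t$ has a simple zero, and $z_t\ne0$. The product therefore changes sign at each of its zeros. Thus $Q\cap B_t$ is a compact one-dimensional manifold with the boundary required in Definition 2.3. Now apply Lemma 2.4. Interior zeros of $f$ solve (1.1) by Walras' law. ∎

## 3. The 2-ray algorithm on $S^n$

**Definition 3.1.** A finite triangulation of $S^n$ is *admissible* if each $A(\pm t)$ is a union of its simplices.

The V-triangulation used in [4] is admissible. Indeed, the hyperplanes $r_i=r_j$ cut $S^n$ into simplices whose vertices are the points $p^J$, obtained by restricting $v$ to a nonempty index set $J$ and normalizing. Each $A(\pm t)$ is a union of faces of these simplices, so every refinement is admissible.

The particular refinement in [4] is the following. List the sets $J$ containing $n+1$ by decreasing size, and then the others by increasing size. Write a simplex with vertices $p^0,\dots,p^t$, in this order, as

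$$\{p^0+\textstyle\sum_h\alpha_h(p^h-p^{h-1}):1\ge\alpha_1\ge\dots\ge\alpha_t\ge0\},$$

and cut it along $m\alpha_h\in\mathbb Z$ and $m(\alpha_h-\alpha_i)\in\mathbb Z$. For any complex with ordered vertices these pieces form a triangulation, the edgewise subdivision [7], [1, Section 6]. Here its simplices have diameter at most $n/m$ in the maximum norm.

Now fix any admissible triangulation, and let $f$ be affine on each of its simplices. Let $\sigma$ be a $t$-simplex in $L_t$ with vertices $y^1,\dots,y^{t+1}$, and let $s=\pm1$ be the sign of $w_t$ in its relative interior. Let $I(\sigma)$ consist of the points $x=\sum_i\lambda_iy^i$ given by the solutions $(\lambda,\mu)\ge0$ of

$$\sum_i\lambda_i=1,\qquad \sum_i\lambda_if_h(y^i)=0\ \ (h<t),\qquad s\sum_i\lambda_if_t(y^i)=\mu. \tag{3.1}$$

Up to the sign convention for $\mu$, this is the linear system of [4] with its free variables eliminated. The set $B_t$ is the union of these sets $I(\sigma)$. We need the nondegeneracy assumption of [4] only along $P$.

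**Nondegeneracy assumption.** In a solution of (3.1) with $x\in P$, at most one of $\lambda_1,\dots,\lambda_{t+1},\mu$ is zero.

**Lemma 3.2.** *If $P$ lies in the interior of $S^n$ and the nondegeneracy assumption holds, then $P$ is regular and is a union of segments $I(\sigma)$.*

*Proof.* If $I(\sigma)$ meets $P$, it lies in $P$, being convex. The $t+1$ equations (3.1) in $t+2$ variables define an affine space of dimension $d\ge1$. The nonnegative solutions form a polytope, and at a vertex of it at least $d$ variables vanish. Hence $d=1$. Since no two variables vanish together, $I(\sigma)$ is a segment of positive length, with one zero variable at each end and none in between.

Let $x\in P\cap I(\sigma)$. If all $\lambda_i$ are positive, then $w_t(x)\ne0$ and $x$ lies in no other $t$-simplex. It is an end point of $I(\sigma)$ exactly when $\mu=0$, that is, when $x\in Z_t$.

If some $\lambda_i$ is zero, then $f_t(x)\ne0$ and $x$ lies in the relative interior of a facet of $\sigma$. As $x$ is interior to $S^n$, exactly two $t$-simplices of $L_t$ contain $x$.

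- If $w_t(x)\ne0$, they have the same sign $s$, so both their segments end at $x$.
- If $w_t(x)=0$, that is, $x\in Z_{t-1}$, their common facet lies in $L_{t-1}$ and their signs are opposite. Only one satisfies $sf_t(x)\ge0$, so exactly one segment ends at $x$.

The segments of level $t$ in $P$ therefore join into arcs and loops that end exactly at the points of $Z_{t-1}\cup Z_t$, and no point lies in both of these sets. ∎

The algorithm of [4] walks along these segments. It leaves $v$ on the edge where $w_1$ has the sign of $f_1(v)$, and crosses each segment $I(\sigma)$ by one pivot step in (3.1). On arrival at the end point $x$ it proceeds as follows.

1. If $\lambda_i=0$ and $w_t(x)\ne0$, it passes to the other $t$-simplex of $L_t$ containing $x$.
2. If $\lambda_i=0$ and $w_t(x)=0$, it passes to the facet containing $x$ and lowers $t$.
3. If $\mu=0$ and $t<n$, it raises $t$, passing to the $(t+1)$-simplex of $L_{t+1}$ that contains $\sigma$ and on which $w_{t+1}$ has the sign of $f_{t+1}(x)$.
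4. If $\mu=0$ and $t=n$, it stops.

By the proof of Lemma 3.2, each of the first three steps selects the only other segment of $P$ that ends at $x$.

It remains to specify $f$. At a vertex $y$ put, for $h\le n$,

$$f_h(y)=\begin{cases}z_h(y)&\text{if }y_{n+1}>0,\\ v_h-y_h&\text{if }y_{n+1}=0.\end{cases} \tag{3.2}$$

The second line replaces the boundary rule of [4], which also affects only vertices with $y_{n+1}=0$.

All norms below are maximum norms. Let $\delta$ be the largest diameter of a simplex of the triangulation, and put

$$\omega=\max\{\|z(x)-z(y)\|:\|x-y\|\le\delta\},\qquad \rho=cv_{n+1}.$$

Then $\omega\to0$ as $\delta\to0$, whereas $\rho$ and $\kappa$ depend only on $z$ and $v$.

**Theorem 3.3.** *Take any interior starting point $v$ and any admissible triangulation. Define $f$ by (3.2), and suppose the nondegeneracy assumption holds.*

*(i) The set $P$ is a piecewise linear arc in the interior of $S^n$, from $v$ to a point $x^*$ with $f(x^*)=0$. The algorithm traces it in finitely many steps and uses no simplex twice.*

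*(ii) If $\delta<\rho$ and $\omega<\kappa\rho$, then $P\subset K_c$ and the algorithm meets no vertex with $y_{n+1}=0$. It then coincides with the algorithm of [4], and*

$$\|z(x^*)\|\le\omega/\rho .$$

*Proof.* (i) We check the conditions of Lemma 2.1 for $b=0$. If $x_h=0$ with $h\le n$, then every vertex $y$ of the smallest simplex containing $x$ has $y_h=0$. So $f_h(y)$ is $z_h(y)>0$ or $v_h>0$, and hence $f_h(x)>0$. If $x_{n+1}=0$, then in the same way $f_h(x)=v_h-x_h$ for all $h\le n$, and these numbers sum to $-v_{n+1}<0$.

Thus $P$ lies in the interior of $S^n$. By Lemmas 3.2 and 2.4 it is an arc from $v$ to a zero of $f$. The algorithm traverses its segments in order, and each of the finitely many simplices carries only one segment.

(ii) On $K_c$ we have $x_{n+1}\ge\rho>\delta$, so a simplex meeting $K_c$ has no vertex with $y_{n+1}=0$. On such a simplex $f$ interpolates $z_1,\dots,z_n$, whence $|f_h-z_h|\le\omega<\kappa\rho$. Lemmas 2.2 and 2.1 with $b=c$ give $P\subset K_c$.

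Finally, $|z_h(x^*)|\le\omega$ for $h\le n$. Walras' law then gives $|z_{n+1}(x^*)|\le\omega/x^*_{n+1}\le\omega/\rho$. ∎

## 4. Concluding remarks

The rule in [4] resets $z_t(y)$ to a small negative number $-\varepsilon$ at vertices $y\in A(t)$ with $y_{t+1}=\dots=y_{n+1}=0$. Lemma 3.2 allows arbitrary labels, so it also covers this rule on any grid where the path stays off the boundary. The path does not always do so.

**Example 4.1.** Let $n=2$, $m=1$, $v=(\frac13,\frac13,\frac13)$, and

$$z(x)=a-\frac{a^Tx}{x^Tx}\,x,\qquad a=(4,1,1).$$

This function satisfies the conditions of Section 1. The vertices of the triangulation are $v$, the unit vectors $e^i$ and the midpoints $p^{ij}$ of the sides. We have $z_1>0$ at every vertex except $e^1$, where $(z_1,z_2)=(0,1)$. So the unmodified interpolant has no zero.

Now set $f_1(e^1)=-\varepsilon$ with $0<\varepsilon<1$. The set $f_1=0$ becomes a broken line crossing the edges from $e^1$ to $p^{13}$, $v$ and $p^{12}$. At these three vertices $(z_1,z_2)$ equals $(\frac32,1)$, $(2,-1)$ and $(\frac32,-\frac32)$, respectively. At the crossing on the edge to $y$, the sign of $f_2$ is that of

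$$z_1(y)f_2(e^1)+\varepsilon f_2(y).$$

All three signs are positive if $f_2(e^1)$ keeps the value $1$. All three are negative if it is reset to $-\varepsilon$. This holds whether or not $f_2(p^{12})$ is reset. Under either reading of the rule, $f$ has no zero, and the path is nondegenerate and runs into the boundary.

Degeneracy can be removed by the usual perturbation of $f$ to $f-\theta$. Two variables in (3.1) can vanish together only if, for some $j$, the point $(\theta_1,\dots,\theta_j)$ lies in the image under $(f_1,\dots,f_j)$ of a simplex of dimension less than $j$. Such $\theta$ lie in finitely many hyperplanes, which $\theta=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$ avoids for all small $\varepsilon>0$. Conditions (a) and (b) survive small perturbations by compactness. So for these $\theta$, Theorem 3.3 holds for $f-\theta$ without the nondegeneracy assumption, with $\omega+\varepsilon$ in place of $\omega$.

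Finally, the computed paths approximate the process even if $z$ is merely continuous. Let $\delta\to0$, with perturbations tending to zero where needed. The paths eventually lie in $K_c$, where $f\to(z_1,\dots,z_n)$ uniformly. Every subsequence has a further subsequence converging in the Hausdorff metric. The limit is connected, contains $v$ and a solution of (1.1), and satisfies the closed conditions that define $B$ for $z$. Hence the component $P$ belonging to $z$ contains a solution, and the computed paths eventually lie in any given neighbourhood of it.

## References

[1] M. Brun, T. Römer (2005): Subdivisions of toric complexes, *Journal of Algebraic Combinatorics* 21, 423–448; arXiv:math/0401292.

[2] D.I.A. Cohen (1967): On the Sperner lemma, *Journal of Combinatorial Theory* 2, 585–587.

[3] C. Daskalakis, N. Golowich, S. Skoulakis, M. Zampetakis (2022): STay-ON-the-Ridge: guaranteed convergence to local minimax equilibrium in nonconvex-nonconcave games, arXiv:2210.09769.

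[4] T.M. Doup, A.J.J. Talman (1986): The 2-ray algorithm for solving equilibrium problems on the unit simplex, Research Memorandum FEW 220, Tilburg University.

[5] T.M. Doup, A.J.J. Talman (1987): A new simplicial variable dimension algorithm to find equilibria on the product space of unit simplices, *Mathematical Programming* 37, 319–355.

[6] T.M. Doup, G. van der Laan, A.J.J. Talman (1987): The $(2^{n+1}-2)$-ray algorithm: a new simplicial algorithm to compute economic equilibria, *Mathematical Programming* 39, 241–252.

[7] H. Freudenthal (1942): Simplizialzerlegungen von beschränkter Flachheit, *Annals of Mathematics* 43, 580–582.

[8] R.M. Freund (1984): Variable dimension complexes, Part I: basic theory, *Mathematics of Operations Research* 9, 479–497.

[9] P.J.J. Herings (2002): Universally converging adjustment processes – a unifying approach, *Journal of Mathematical Economics* 38, 341–370.

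[10] M. Kojima, Y. Yamamoto (1982): Variable dimension algorithms: basic theory, interpretations and extensions of some existing methods, *Mathematical Programming* 24, 177–215.

[11] G. van der Laan, A.J.J. Talman (1979): A restart algorithm for computing fixed points without an extra dimension, *Mathematical Programming* 17, 74–84.

[12] C.E. Lemke, J.T. Howson (1964): Equilibrium points of bimatrix games, *Journal of the Society for Industrial and Applied Mathematics* 12, 413–423.

[13] J.J. Moré (1974): Coercivity conditions in nonlinear complementarity problems, *SIAM Review* 16, 1–16.

[14] R. Saigal (1983): A homotopy for solving large, sparse and structured fixed point problems, *Mathematics of Operations Research* 8, 557–578.

[15] Y. Yamamoto (1983): A new variable dimension algorithm for the fixed point problem, *Mathematical Programming* 25, 329–342.
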